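# Correlated Sampling for Arbitrary-Height Range Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract –** We study how small a sample can be if it must yield a partition of $n$ distinct keys into $k$ ranges of prescribed heights, each within a fixed relative error $\epsilon\le 1/2$. Existing sampling methods and quantile sketches have worst-case size at least of order $1/\pi$, where $\pi$ is the smallest height. We show that this cost can be avoided by correlating the sampling decisions through a shared random seed.

Let $L=\log(1/\pi)$. Suppose that keys have $L^{O(1)}$ bits, that $\pi n$ is an integer of at least $16/\epsilon$, and that $\log k\le L^{1-\gamma}$ for a fixed $\gamma>0$. Then a mergeable sample of
$$2^{O(\min\{k\log L,\ \sqrt{L\log k}\})}=(1/\pi)^{o(1)}$$
keys, collected in one pass, suffices for any fixed success probability.

We also prove that this exponent is optimal up to a constant factor for worst-case heights, provided that $k\ge5$ and keys have at least $\max\{2\log n,L^{1+\gamma}\}$ bits. The lower bound counts bits. It holds for every summary whose state, given the seed, does not depend on the order of the data, including hash-based samples and linear sketches.

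## 1. INTRODUCTION

Parallel sorting and many other map-reduce computations begin by cutting the key space into consecutive ranges, one for each task. The cuts are computed from a small summary that the data sources send to a coordinator. When tasks differ in capacity or purpose, range $i$ should receive a prescribed fraction $p_i$ of the data, called its height.

Vasudevan and Vojnović [16] asked how many samples are necessary and sufficient to meet all the heights within a relative error $\epsilon$. They analyzed the quantiles of an independent sample and obtained a sample size of order $\log n/(\epsilon^2\pi)$, where $\pi=\min_i p_i$. For that estimator the factor $1/\pi$ is natural, since the smallest range has to receive a sample. This leaves open whether the factor belongs to the problem or to the method:

> **(Q)** If we may choose both the sampling rule and the estimator, how does the cost of range partitioning depend on the smallest height and on the number of bins?

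**Why a smaller sample can suffice.** Consider a tiny bin between two large ones. Its two separators must be at an accurate distance from each other, but together they may move by a constant fraction of the data. It is therefore enough for the sample to be dense somewhere near the intended location, since the tiny bin can be moved there.

Two difficulties arise. First, the dense spots must be chosen before the data is seen, although the data may occupy an arbitrarily sparse and irregular part of the key space. Second, general heights require dense spots inside dense spots, at prescribed distances and at many scales. Each level of nesting multiplies the sample size by some factor, and skipping levels also has a cost. The balance between these costs answers (Q).

**Summary of our Results.** Keys are distinct $w$-bit integers. The number $n$ of keys and the heights are known, and all parties share a random seed whose length is not counted. Write $L=\log(1/\pi)$. Fix $0<\gamma<1$, the tolerance $\epsilon\le1/2$ and the failure probability $\delta\le1/2$. In this summary we assume that $w\le L^{O(1)}$ and that $\pi n\ge16/\epsilon$ is an integer.

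• If $\log k\le L^{1-\gamma}$, then for all heights and all data sets a sample of $2^{O(\min\{k\log L,\sqrt{L\log k}\})}$ keys suffices (Corollary 3.1). The sample is collected in one pass, and samples from different sources merge exactly. Theorem 3.1 gives an explicit bound for all $k$ and $w$.

• If in addition $k\ge5$ and $w\ge\max\{2\log n,L^{1+\gamma}\}$, then for some heights every order-independent summary needs $2^{\Omega(\min\{k\log L,\sqrt{L\log k}\})}$ bits (Theorem 4.2). Thus, for $k\ge\sqrt L$ in this range, the logarithm of the optimal size is of the order of the geometric mean of $\log k$ and $\log(1/\pi)$.

• For the same key lengths and $5\le k\le1/(2\pi)$, order-independent summaries of size $(1/\pi)^{o(1)}$ exist for all heights if and only if $\log k=o(L/\log L)$ (Theorem 4.2).

The savings are asymptotic. Our constants are large, and we do not claim a gain at parameter values common in practice.

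**Outline of the Paper.** Section 2 reviews earlier work. Section 3 describes and analyzes the sampling method. Section 4 gives the lower bound and compares it with the upper bound, and Section 5 concludes. The two lemmas of Section 4 are proved in the Appendix.

## 2. RELATED WORK

The error criterion is due to Chaudhuri, Motwani and Narasayya [3], who treated equal heights. The work closest to ours is [16], which extended their analysis to arbitrary heights. Vojnović, Xu and Zhou [17] studied weighted sampling from distributed sites. Yang, Harsh and Solomonik [18] determined the sample and round complexity of balanced partitioning for sample-and-histogram algorithms. Equal heights have $k=1/\pi$, so the savings studied here cannot arise for them.

A partition can also be read from a quantile sketch with additive rank error [8, 10, 13], and such sketches can be made mergeable [1]. This requires a rank error of order $\epsilon\pi n$, and hence a size of at least order $1/(\epsilon\pi)$. Relative-error sketches [5, 9], including the recent mergeable sketch of Domes and Veselý [6], are more accurate near the ends of the order. They give no improvement for a small bin near the median. All these sketches answer queries at every location, whereas we use the freedom to choose the locations.

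Several of our tools are known. Sampling by a shared hash function is standard [7], and Kallaugher and Price [12] combine correlated and independent sampling to count triangles. The recursive precision sampling of Chen et al. [4] selects nested cells of a spatial decomposition in one pass, and is the nearest precedent that we know for our nested windows. Our hierarchy is a net tree [11], which we analyze with the heavy and light edges of [15]. The summaries in our lower bound are an insertion-only analogue of path-independent automata [14]. Lemma 4.1 uses the usual direct-sum inequality for information, as in [2].

We are not aware of an earlier upper bound subpolynomial in $1/\pi$ for general heights, or of an earlier lower bound of the form proved here.

## 3. RANGE PARTITIONING BY CORRELATED SAMPLING

Let $X=\{x_1<\dots<x_n\}\subseteq\{0,\dots,2^w-1\}$. Item $x_j$ has *rank* $j$, and a *run* is a set of items with consecutive ranks. Let $P=(p_1,\dots,p_k)$ be a distribution with $k\ge2$ and $\pi=\min_ip_i>0$, and put $c_i=p_in$. We write $\log$ for the logarithm to base 2.

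DEFINITION 3.1. *Separators $-\infty=s_0<s_1<\dots<s_k=+\infty$ form an $\epsilon$-approximate partition if*
$$\big|\,|X\cap(s_{i-1},s_i]|-c_i\,\big|\le\epsilon c_i\qquad\text{for } i=1,\dots,k.$$

For a tolerance $\epsilon$ and a failure probability $\delta$, set
$$H=\lceil\log(1/\pi)\rceil,\qquad \lambda=\ln\frac{6n^3}{\delta},\qquad \eta=\frac{\epsilon}{48H},\qquad A=\frac{2^{12}\,w\lambda H}{\epsilon}.$$
The *scales* are $u_\ell=2^\ell\pi n$ for $\ell=0,\dots,H$.

**A hierarchy of the cut points.** The *cut points* are $r_i=c_1+\dots+c_i$. We call $r_0=0$ and $r_k=n$ the *ends*, and the others *interior*. We construct sets $C_0\supseteq\dots\supseteq C_H$ of cut points, and a forest with a node $(y,\ell)$ for each $y\in C_\ell$. This node has *center* $y$ and *level* $\ell$. Its *weight* is its number of descendants at level 0. A node counts as its own ancestor and descendant.

Let $C_0$ contain all cut points. To form $C_\ell$, first keep both ends. Then scan the interior points of $C_{\ell-1}$ in non-increasing order of their weights at level $\ell-1$.

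• If $y$ is at distance at least $u_\ell$ from all points kept so far, keep it.

• Otherwise choose a kept point $y'$ at distance less than $u_\ell$, and make $(y,\ell-1)$ a *light* child of $(y',\ell)$.

For every kept point $y$, the node $(y,\ell-1)$ is a child of $(y,\ell)$.

Since $u_H\ge n$, the set $C_H$ contains only the ends. For an interior point $y$, let $\mathrm{top}(y)<H$ be the largest $\ell$ with $y\in C_\ell$. Nodes with interior centers are *inner*, and an inner node whose parent is not inner is a *root*. The construction has the following properties.

(N1) An interior point of $C_\ell$ is at distance at least $u_\ell$ from every other point of $C_\ell$.

(N2) The center of every descendant of $(y,\ell)$ is within $u_1+\dots+u_\ell<2u_\ell$ of $y$.

(N3) A light child of an inner node has at most half the weight of that node.

(N4) The center of a root at level $\ell$ is within $2u_\ell$ of an end.

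For bin $i$, let $\ell_i$ be the least level with $u_{\ell_i}\ge c_i$, so that $u_{\ell_i}<2c_i$. Let $v_i$ be the ancestor at level $\ell_i$ of $(r_i,0)$, except that for $i=1$ we use $(r_0,0)$. Thus $v_1$ and $v_k$ are not inner.

Let $h_i$ be the level of the root above $v_i$ if $v_i$ is inner, and let $h_i=\ell_i$ otherwise. By (N2) and (N4), the whole interval $[r_{i-1},r_i]$ is within $5u_{h_i}$ of some end. Fix such an end, and call the bin a *left* or a *right* bin accordingly.

**Checkpoints.** Some inner nodes are declared *checkpoints*, according to one of two rules.

*Rule I.* The checkpoints are the roots, the inner nodes that have a light child, and the inner nodes among $v_1,\dots,v_k$.

*Rule II*, with integer parameters $g\ge1$ and $q\ge2$. The checkpoints are the roots, the inner nodes whose level is divisible by $g$, and the inner nodes that have a light child carrying at least a fraction $1/q$ of their weight.

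The *checkpoints of bin $i$* are the checkpoints among the ancestors of $v_i$. For a checkpoint $v=(y,\ell)$, let $f(v)$ be the level of the next higher checkpoint with center $y$. If there is none, let $f(v)=\mathrm{top}(y)$.

**The sample.** The following choices are made independently, from the shared seed. For each checkpoint $v=(y,\ell)$, *select* each dyadic interval of keys of length at least 2 with probability
$$\theta_v=\min\Big\{1,\ \frac{34\lambda}{\eta}\,2^{\ell-f(v)}\Big\},$$
and let $W_v$ be the union of the selected intervals. For each bin $i$, put each possible key into a set $B_i$ with probability
$$\beta_i=\min\Big\{1,\ \frac{2^{12}\lambda}{\epsilon^2c_i}\Big\}.$$
Let $F_i$ be the intersection of $B_i$ with the sets $W_v$ of all checkpoints $v$ of bin $i$. The probability $\Pr(x\in F_i)$ does not depend on the key $x$. Put
$$\tau=\max_i\,8u_{h_i}\Pr(x\in F_i),\qquad t_0=\lceil 2k\tau/\delta\rceil.$$

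The *list* of a left bin $i$ holds the $t_0$ smallest keys of $X\cap F_i$, and the list of a right bin holds the $t_0$ largest. If there are fewer keys, the list holds all of them. The sample consists of these $k$ lists. They can be maintained in one pass, and the lists of a union are determined by the lists of its parts.

**The estimator.** Let $s<s'$ be sampled keys or $\pm\infty$. The pair is *certified for bin $i$* if the following conditions hold.

(C1) For each checkpoint $v$ of bin $i$, some interval selected for $v$ contains both $s$ and $s'$.

(C2) The list of bin $i$ has fewer than $t_0$ keys, or the bin is a left bin and $s'$ is at most the largest listed key, or it is a right bin and $s$ is at least the smallest listed key.

(C3) The number of keys of this list in $(s,s']$, divided by $\beta_i$, is within $\epsilon c_i/2$ of $c_i$.

The estimator returns any separators for which each pair $(s_{i-1},s_i)$ is certified for bin $i$. This is a path search in a layered graph. Given access to the random choices, it takes time polynomial in $k$, $w$ and the sample size.

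THEOREM 3.1. *Let $0<\epsilon\le1/2$, $0<\delta<1$ and $\epsilon\pi n\ge16$. For every $P$ and every set $X$ of $n$ distinct $w$-bit keys, the estimator returns an $\epsilon$-approximate partition with probability at least $1-\delta$. The number $t$ of sampled keys always satisfies*
$$t\le\frac{k^2}{\delta}\,A^{2k+2}\qquad\text{under Rule I,}\tag{1}$$
$$t\le\frac{k^2}{\delta}\,A^{4+H/g+q\ln k}\;2^{g(1+\log_qk)}\qquad\text{under Rule II.}\tag{2}$$

PROOF. *Step 1: three likely events.* For a checkpoint $v$ at level $\ell$, call a point $\rho\in[0,n]$ *$v$-covered* if all items with rank within $8u_\ell$ of $\rho$ lie in one interval selected for $v$. Consider the following events.

(E1) For every bin $i$ and every run $J$,
$$\big|\,|J\cap B_i|/\beta_i-|J|\,\big|\le(\epsilon/32)\max\{|J|,c_i\}.$$

(E2) For every checkpoint $v$, every closed subinterval of $[0,n]$ of length $\eta u_{f(v)}$ contains a $v$-covered point.

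(E3) For every bin $i$, fewer than $t_0$ items of $X\cap F_i$ have rank within $7u_{h_i}$ of the end assigned to the bin.

For $0<\xi\le1$, a binomial variable with mean at most $\mu$ deviates from its mean by more than $\xi\mu$ with probability at most $2e^{-\xi^2\mu/3}$. When $\beta_i<1$, apply this with $\xi=\epsilon/32$ and $\mu=\beta_i\max\{|J|,c_i\}$. When $\beta_i=1$ there is no deviation. There are at most $n^3$ pairs $(i,J)$, so (E1) fails with probability at most $2n^3e^{-\lambda}$.

For (E2), fix a checkpoint $v$ at level $\ell$. If $\theta_v=1$, every point is covered, so suppose that $\theta_v<1$. To each multiple of $17u_\ell$ in $[0,n]$, associate the run of items with rank within $8u_\ell$ of it. These runs are disjoint, and each has at least two items.

The smallest dyadic interval containing such a run has its midpoint between the first and last key of the run. Disjoint runs therefore have *different* smallest dyadic intervals, however the keys are spaced. These intervals are selected independently.

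An interval of length $\eta u_{f(v)}$ contains $M=\lfloor\eta u_{f(v)}/(17u_\ell)\rfloor\ge\lambda/\theta_v$ consecutive multiples of $17u_\ell$. A given sequence of $M$ consecutive multiples has no covered point with probability at most $(1-\theta_v)^M\le e^{-\lambda}$. There are at most $n$ such sequences for each checkpoint, and at most $kH\le n^2$ checkpoints. Hence (E2) fails with probability at most $n^3e^{-\lambda}$.

Each count in (E3) involves at most $8u_{h_i}$ items, so its mean is at most $\tau$. By Markov's inequality, (E3) fails with probability at most $\delta/2$. The three failure probabilities sum to at most $\delta$. Assume from now on that all three events hold.

*Step 2: certified pairs are accurate.* Let $(s,s')$ be certified for bin $i$, and let $J=X\cap(s,s']$. By (C1) and (C2), the listed keys in $(s,s']$ are exactly $J\cap B_i$. By (C3) and (E1),
$$\big|\,|J|-c_i\,\big|\le\epsilon c_i/2+(\epsilon/32)\max\{|J|,c_i\}.$$
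This implies $\big||J|-c_i\big|\le\epsilon c_i$. For correctness, it remains to show that certified separators exist.

*Step 3: moving the cut points.* For each interior point $y$, define the tent function
$$\psi_y(r)=\max\{0,\ 1-2|r-y|/u_{\mathrm{top}(y)}\}.$$
We consider maps of the form
$$G(r)=r+\sum_y d_y\psi_y(r),\qquad 0\le d_y\le3\eta u_{\mathrm{top}(y)}.$$
By (N1), $\psi_y$ vanishes at all other points of $C_{\mathrm{top}(y)}$, and tents with the same value of $\mathrm{top}$ do not overlap. Each term of the sum has slope at most $6\eta$ in absolute value. Since $6\eta H=\epsilon/8$, we obtain
$$|G(r)-G(r')-(r-r')|\le(\epsilon/8)\,|r-r'|.\tag{3}$$
In particular, every such $G$ is increasing and fixes $0$ and $n$.

Start with all coefficients zero, and choose them in non-increasing order of $\mathrm{top}(y)$. Once $d_y$ is chosen, later choices do not change $G(y)$.

When $y$ is processed, let $\rho_0$ be the current value of $G(y)$. Go through the checkpoints with center $y$ from the highest to the lowest. At the $j$-th one, say $v$, use (E2) to choose a $v$-covered point
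$$\rho_j\in[\rho_{j-1},\ \rho_{j-1}+\eta u_{f(v)}].$$
The lengths of these intervals sum to at most $3\eta u_{\mathrm{top}(y)}$. Each of their points is therefore a value of $G(y)$ for some permitted $d_y$. So the intervals lie in $[0,n]$, as (E2) requires. Let $d_y$ be the total movement.

After a checkpoint at level $\ell$, the remaining movement is at most $2\eta u_\ell\le u_\ell$. The final map thus has the following property.

(∗) For each checkpoint $v=(y,\ell)$, all items with rank within $7u_\ell$ of $G(y)$ lie in one interval selected for $v$.

*Step 4: rounding to sampled keys.* For $0<i<k$, let $e(i)\in\{i,i+1\}$ index the smaller of the two bins next to $r_i$. By (3), all integers within $\epsilon c_{e(i)}/16$ of $G(r_i)$ are valid ranks. Their number is at most $c_{e(i)}$ and at least $\epsilon c_{e(i)}/8-1>\epsilon c_{e(i)}/32$. By (E1), one of them, say $j_i$, satisfies $x_{j_i}\in B_{e(i)}$.

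Put $s_i=x_{j_i}$, and put $j_0=0$ and $j_k=n$. We verify the three conditions for bin $i$.

• Let $(y,\ell)$ be a checkpoint of the bin. By (N2), $r_{i-1}$ and $r_i$ are within $3u_\ell$ of $y$. By (3), $j_{i-1}$ and $j_i$ are within $4u_\ell$ of $G(y)$. Property (∗) gives (C1).

• By (3), $j_{i-1}$ and $j_i$ are within $6u_{h_i}$ of the end assigned to the bin. Event (E3) gives (C2).

• By (3), $|j_i-j_{i-1}-c_i|\le\epsilon c_i/8+2\epsilon c_i/16=\epsilon c_i/4$. Together with (E1), this gives (C3).

The first two observations, applied to bin $e(i)$, also show that $s_i$ belongs to $F_{e(i)}$ and to the list of that bin. So each $s_i$ is a sampled key, and certified separators exist.

*Step 5: the sample size.* Suppose that bin $i$ has $m\ge1$ checkpoints, at levels $z_1>\dots>z_m$. Let $f_1,\dots,f_m$ be their values of $f$. The first checkpoint is a root, so $z_1=f_1=h_i$.

Each key belongs to $w$ dyadic intervals of length at least 2. For the $j$-th checkpoint $v$, this gives $\Pr(x\in W_v)\le w\theta_v\le(A/2)2^{z_j-f_j}$. Multiplying these bounds and using $c_i>u_{\ell_i}/2$, we obtain
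$$8u_{h_i}\Pr(x\in F_i)\le\frac{2^{16}\lambda}{\epsilon^2}\Big(\frac A2\Big)^m2^{E},\qquad E=(z_m-\ell_i)+\sum_{j=2}^m(z_{j-1}-f_j).\tag{4}$$
For a bin without checkpoints, the same inequality holds with $m=E=0$.

The term $z_{j-1}-f_j$ is zero if checkpoints $j-1$ and $j$ have the same center. Otherwise, let $y$ be the center of checkpoint $j$. Then $f_j=\mathrm{top}(y)$, and $(y,f_j)$ is a light child on the path between the two checkpoints. If its parent is a checkpoint, that parent is checkpoint $j-1$, and the term equals 1. If its parent is not a checkpoint, call $j$ *exceptional*.

Under Rule I, no index is exceptional and $z_m=\ell_i$, so $E\le m$. At most $k-2$ inner nodes have a light child, and at most $k-2$ of the nodes $v_i$ are inner. Hence $m\le2k$.

Under Rule II, every term of $E$ is at most $g$. Each exceptional index has its own edge of the path on which the weight falls by a factor greater than $q$. There are at most $\log_qk$ such edges, so
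$$E\le m+g(1+\log_qk).$$
At a checkpoint of the third kind in Rule II, every child has at most a fraction $1-1/q$ of the weight; for the large light child itself this follows from (N3). A path therefore contains at most $q\ln k$ such checkpoints, and $m\le2+H/g+q\ln k$.

Finally, $t\le kt_0\le2k^2\tau/\delta+k$ and $3\cdot2^{16}\lambda/\epsilon^2\le A^2$. Substituting the bounds on $m$ and $E$ into (4) yields (1) and (2). □

COROLLARY 3.1. *Fix $0<\epsilon\le1/2$, $0<\delta<1$, $0<\gamma<1$ and $\Gamma\ge1$, and let $L=\log(1/\pi)$. If $\epsilon\pi n\ge16$, $w\le L^\Gamma$ and $\log k\le L^{1-\gamma}$, then as $\pi\to0$ a suitable choice of checkpoints gives*
$$\log t=O\big(\min\{k\log L,\ \sqrt{L\log k}\}\big).$$

PROOF. Since $n\le2^w$, we have $\log A=O(\log L)$. Thus (1) gives $\log t=O(k\log L)$, which settles the case $k\le L^{1/4}$.

In (2), take $g=\lceil\sqrt{H\log A/(1+\log_qk)}\,\rceil$. For every $k$ and every $q\ge2$, this gives
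$$\log t=O\Big(q\log k\log L+\sqrt{L\,(1+\log_qk)\log L}\Big).\tag{5}$$
Now let $k>L^{1/4}$ and $q=\lceil L^{\gamma/4}\rceil$. Since $\log k\le L^{1-\gamma}$, both terms in (5) are $O(\sqrt{L\log k})$. □

REMARK 3.1. *Truncating the lists matters only when the first or last bin is small. Since $5u_{h_i}\ge\min\{c_1,c_k\}$, the whole set $X\cap\bigcup_iF_i$ has expected size at most $k\tau/\min\{p_1,p_k\}$. It contains each item with the same probability, and membership is decided from the key and the seed alone. When $p_1$ and $p_k$ are bounded below, the saving is thus obtained from a uniform sample with correlated inclusions.*

## 4. A LOWER BOUND FOR ORDER-INDEPENDENT SUMMARIES

We now consider summaries that may store arbitrary functions of the keys.

DEFINITION 4.1. *An order-independent summary of $s$ bits specifies, for each value of a random seed, a map $S$ from sets of at most $n$ keys to $\{0,1\}^s$. For disjoint sets $X$ and $X'$, the value $S(X\cup X')$ must be determined by $S(X)$, $X'$ and the seed. The estimator is any function of the summary and the seed.*

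The definition covers linear sketches, bottom-$t$ samples (and hence uniform samples of a fixed size), and the sample of Section 3.

It also covers every rule that keeps $X\cap F$ for a random set $F$ chosen independently of the data. If the expected sample size is at most $t$, replace the sample by an overflow symbol once it exceeds $6t$ keys. This uses $O(tw+1)$ bits and adds at most $1/6$ to the failure probability.

The definition does not cover sketches whose state depends on the arrival order, such as [8, 13], or protocols with several rounds.

THEOREM 4.1. *Let $q,a\ge1$ be integers, let $R\ge16$ be a power of two, and put $N=R^{(q+2)qa}$. Suppose that $\pi n$ is a positive integer and that*
$$k\ge2(q+1)^a+1,\qquad 1/\pi\ge3N+k,\qquad w\ge2R\log N+\log n.$$
*Then there is a distribution $P$ with $k$ bins and smallest height $\pi$ for which the following holds. If an order-independent summary of $s$ bits yields a $\frac12$-approximate partition with probability at least $1/2$ on every set of $n$ distinct $w$-bit keys, then*
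$$s+1\ge\frac1{17}\Big(\frac R8\Big)^{qa}.$$

The heights will force the estimator to name items whose ranks form a certain pattern. We show that it can essentially name only items of a sparse set that is independent of the relevant data. We then show that a sparse set is unlikely to contain the pattern.

### 4.1 The Hard Instances

Put $m=qa$ and $b=R^{q+2}$, so that $N=b^m$ and $b\ge2^{12}$. Write $[j]=\{0,\dots,j-1\}$. Let $Q=N^3$, and order the set
$$\Omega=[Q]\times[2b]^{Rm}\times[Q]$$
lexicographically.

**The target and the noise.** A *prefix of height $h$* is an element of $[Q]\times[2b]^{R(m-h)}$. We grow a random tree whose root is a uniform prefix of height $m$. Each node $v$ of height $h\ge1$ receives $b$ children, using fresh randomness, as follows.

1. Choose $r\in\{1,\dots,R\}$, a string $z\in[2b]^{r-1}$ and an offset $o\in[b]$ uniformly.
2. For each digit $d\in\{o,\dots,o+b-1\}$, create the child $v\,z\,d\,e_d$, where the strings $e_d\in[2b]^{R-r}$ are independent and uniform.

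Thus each node branches at one of $R$ possible depths. Each node of height 0 is completed by an independent uniform last coordinate in $[Q]$. The resulting $N$ elements of $\Omega$ form the *target* $Z$. The *noise* $Y$ is an independent uniform subset of $\Omega$ of size $N/8$.

**The keys.** Identify $\Omega$ with $[|\Omega|]$, preserving the order, and let $K=2\pi n$. The *block* of $x\in\Omega$ is the set of keys $xK+[K]$. The data set $X$ consists of the blocks of $Y\cup Z$, together with $n-9NK/8\ge0$ consecutive padding keys starting at $|\Omega|K$. It has $n$ keys whenever $Y\cap Z=\emptyset$.

Since $|\Omega|\le N^{6+13R/12}\le N^{2R}/2$, all keys are below $N^{2R}n\le2^w$.

**The heights.** For integers $h\ge0$ and $i\le h$, define a sequence $T(h,i)$ by
$$T(h,i)=\begin{cases}(1),&i\le0,\\ \big(T(h-1,i-1),\ 8b^{h-1},\ T(h-1,i-q)\big),&i\ge1.\end{cases}$$
Its entries alternate between *units*, which equal 1, and *gaps*.

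The number $\kappa(i)$ of units is non-decreasing in $i$ and satisfies $\kappa(i)\le\kappa(i-1)+\kappa(i-q)$. Applying this $q$ times gives $\kappa(i)\le(q+1)\kappa(i-q)$. Hence $\kappa:=\kappa(m)\le(q+1)^a\le N$. By induction, the entries of $T(h,i)$ sum to at most $10b^{h-1}$ for $h\ge1$. In particular, those of $T(m,m)$ sum to less than $N/100$.

We take
$$P=\pi\cdot\big(N,\ T(m,m),\ 1,\dots,1,\ \ast\big).$$
The extra ones bring the number of bins to $k$, and the last entry brings the total height to 1. The hypotheses of the theorem ensure that this is possible and that the last entry is at least 1.

**The pattern.** For $i\le0$, an *$(h,i)$-copy* is a single element of $Z$. For $1\le i\le h$, it is an $(h-1,i-1)$-copy followed by an $(h-1,i-q)$-copy, subject to one condition. From the last element of the first part to the first element of the second, the rank in $Z$ must increase by at least $b^{h-1}$ and at most $8b^{h-1}$.

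We say that the estimator *names* $x\in\Omega$ if one of $s_1,\dots,s_{2\kappa}$ lies in $[xK,(x+1)K)$. The following two lemmas are proved in the Appendix.

LEMMA 4.1. *Fix the seed of an order-independent summary of $s$ bits. There is a set $F(Y)\subseteq\Omega$, depending only on $Y$, such that*
$$\mathrm E\,|F(Y)|/|\Omega|\le8(s+1)/N$$
*and*
$$\Pr\big(Y\cap Z=\emptyset\text{ and some element of }Z\setminus F(Y)\text{ is named}\big)\le16/N.$$

LEMMA 4.2. *For every fixed set $F\subseteq\Omega$ of density $\mu=|F|/|\Omega|$, the probability that $F$ contains an $(m,m)$-copy is at most $N\mu\,(8/R)^m$.*

PROOF OF THEOREM 4.1. Let $\mathcal D$ be the event that no element of $Y$ has the same first coordinate as the elements of $Z$. It fails with probability at most $N/(8Q)\le1/N$. By averaging, fix a seed for which, with probability at least $1/2-1/N$, the event $\mathcal D$ holds and the output is $\frac12$-approximate. We claim that in this case the named elements include an $(m,m)$-copy.

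Under $\mathcal D$, the blocks of $Z$ are consecutive in $X$, and at most $N/8$ blocks precede them. Each of $s_1,\dots,s_{2\kappa}$ has between $NK/4$ and $7NK/8$ keys of $X$ at or below it. These separators therefore lie within the span of the target.

A unit bin holds between $K/4$ and $3K/4$ keys. So for at least one of its two separators, the number of keys at or below it is not a multiple of $K$. That separator lies in a block and names an element of $Z$. Choose one such separator for each unit of $T(m,m)$.

Consider two consecutive units with a gap $8b^{h-1}$ between them. The gap bin holds between $2b^{h-1}K$ and $6b^{h-1}K$ keys. The two chosen separators are thus between $2b^{h-1}K$ and $(6b^{h-1}+3/2)K$ keys apart. The elements they name differ in rank by at least $b^{h-1}$ and at most $6b^{h-1}+2\le8b^{h-1}$. This proves the claim.

Since $F(Y)$ is independent of $Z$, the two lemmas give
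$$\frac12-\frac1N\le\frac{16}N+8(s+1)\Big(\frac8R\Big)^m.$$
The theorem follows because $N\ge2^{12}$. □

### 4.2 Comparison of the Bounds

Fix $0<\epsilon,\delta\le1/2$. Let $s^*=s^*(k,\pi,n,w)$ be the least $s$ with the following property. For every $P$ with $k$ bins and smallest height $\pi$, some order-independent summary of $s$ bits yields an $\epsilon$-approximate partition with probability at least $1-\delta$, on every set of $n$ distinct $w$-bit keys.

THEOREM 4.2. *Fix $0<\gamma<1$ and $\Gamma\ge1+\gamma$, and let $L=\log(1/\pi)$. Suppose that $\pi n\ge16/\epsilon$ is an integer, that $5\le k\le1/(2\pi)$, and that*
$$\max\{2\log n,\ L^{1+\gamma}\}\le w\le L^\Gamma.$$
*Then the following hold as $\pi\to0$.*

*(i) If $\log k\le L^{1-\gamma}$, then*
$$\log s^*=\Theta\big(\min\{k\log L,\ \sqrt{L\log k}\}\big).$$

*(ii) $s^*=(1/\pi)^{o(1)}$ if and only if $\log k=o(L/\log L)$.*

PROOF. The lists of Section 3 occupy $O(wkt_0)$ bits, and (1) and (2) were proved as bounds on $kt_0$. So Corollary 3.1 gives the upper bound in (i). Equation (5) with $q=2$ gives the "if" part of (ii).

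For the lower bounds, let $R$ be the largest power of two not exceeding $L^\gamma/2$. Then $\log(R/8)=\Theta(\log L)$. Whenever $6q^2a\log R\le L$, we have $\log N\le L/2$, and the conditions of Theorem 4.1 on $\pi$ and $w$ hold for large $L$. If also $k\ge2(q+1)^a+1$, that theorem gives $\log s^*=\Omega(qa\log L)$.

For (i) with $k<L$, take
$$a=1,\qquad q=\min\big\{\lfloor(k-3)/2\rfloor,\ \lfloor\sqrt{L/(6\log R)}\rfloor\big\}.$$
This gives $\Omega(\min\{k\log L,\sqrt{L\log L}\})$, which suffices because $\log k<\log L$.

For (i) with $k\ge L$, take
$$a=\lfloor\log k/\log L\rfloor,\qquad q=\lfloor\sqrt{L/(6a\log R)}\rfloor.$$
For large $L$, we have $q\ge1$ and $2(q+1)^a+1\le3L^{a/2}\le k$. The bound is $\Omega(\sqrt{La\log L})=\Omega(\sqrt{L\log k})$.

For the "only if" part of (ii), suppose that $\log k=\Omega(L/\log L)$ along a subsequence. Take $q=1$ and $a=\min\{\lfloor\log k\rfloor-2,\ \lfloor L/(6\log R)\rfloor\}$. Then $\log s^*=\Omega(L)$ along that subsequence. □

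Table 1 places these bounds beside the earlier ones.

Table 1: Size for worst-case heights, under the hypotheses of Theorem 4.2(i) and with $k\ge\sqrt L$.

| Method | Size |
|---|---|
| Quantiles of an independent sample [16] | $O(\pi^{-1}\log n)$ keys |
| Additive-error quantile sketch [10] | $O(\pi^{-1})$ words |
| Correlated sample (Section 3) | $2^{O(\sqrt{\log k\,\log(1/\pi)})}$ keys |
| Any order-independent summary | $2^{\Omega(\sqrt{\log k\,\log(1/\pi)})}$ bits |

REMARK 4.1. *Most of the lower bound survives for shorter keys. Suppose only that $w\ge2\log n$, that $\pi n$ is a positive integer, and that $L\le k\le2^{L^{1-\gamma}}$. Take $R=16$, $a=\lfloor\log k/\log L\rfloor$ and $q=\lfloor\sqrt{L/(384a)}\rfloor$. Then $\log N\le L/32$, and Theorem 4.1 gives $\log s^*=\Omega(\sqrt{L\log k/\log L})$. This is within a factor $O(\sqrt{\log L})$ of the exponent in Corollary 3.1.*

REMARK 4.2. *Some restriction on the key length is necessary for a subpolynomial sample. Take $k=7$, $q=2$, $a=1$, $\pi=1/(4R^8)$ and $n=\lceil16/\epsilon\rceil/\pi$. With keys of $\Theta(R\log R)$ bits, Theorem 4.1 requires $\Omega(R^2)$ bits. This is the space occupied by $(1/\pi)^{1/8-o(1)}$ keys.*

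## 5. CONCLUSION

For keys of length polylogarithmic in $1/\pi$ and a moderate number of bins, range partitioning does not need a sample of size $1/\pi$. Correlated sampling creates nested dense spots, and the error tolerance allows the separators to move to them. Under the hypotheses of Theorem 4.2(i), the resulting exponent is optimal up to a constant factor among order-independent summaries.

Three questions remain open: the exact exponent for keys of $O(\log(1/\pi))$ bits, the optimal size for each individual distribution $P$, and whether order-dependent summaries can do better when $k$ grows.

## APPENDIX

### Proof of Lemma 4.1

For $V\subseteq\Omega$, write $S(V)$ for the summary of the union of the blocks of $V$. Let $n'=N/8$. Draw $\xi_0,\dots,\xi_{n'}$ uniformly from $\Omega$ without replacement, and let $\Sigma=S(\{\xi_0,\dots,\xi_{n'}\})$.

Let $\nu$ be the law of $\Sigma$, and let $\nu_x$ be its law given $\xi_0=x$. Equivalently, $\nu_x$ is the law of $S(Y\cup\{x\})$ given $x\notin Y$. Define
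$$F(Y)=\{x\notin Y:\ \nu_x(\sigma)>8\nu(\sigma)\text{ for }\sigma=S(Y\cup\{x\})\}.$$

*The density of $F(Y)$.* By symmetry and subadditivity of entropy,
$$(n'+1)\,\mathrm H(\xi_0\mid\Sigma)\ge\mathrm H(\xi_0,\dots,\xi_{n'}\mid\Sigma)\ge(n'+1)\log(|\Omega|-n')-s.$$
Since $|\Omega|\ge N^6$, the mutual information satisfies
$$\mathrm I(\xi_0;\Sigma)\le\frac{s}{n'+1}+\log\frac{|\Omega|}{|\Omega|-n'}\le\frac{s+1}{n'}.$$

Let $\rho=\nu_x(\sigma)/\nu(\sigma)$, where $x$ is uniform and $\sigma$ is drawn independently from $\nu$. Then $\mathrm E\rho=1$. The function $\rho\ln\rho-\rho+1$ is non-negative, and it is at least $\rho$ when $\rho>8$. Therefore
$$\frac{\mathrm E|F(Y)|}{|\Omega|}\le\mathrm E\big[\rho\,\mathbf 1_{\rho>8}\big]\le\mathrm E[\rho\ln\rho]\le\mathrm I(\xi_0;\Sigma)\le\frac{8(s+1)}N.$$

*Named elements outside $F(Y)$.* Fix $j$, and let $\zeta$ be the $j$-th element of $Z$. Condition on all of $Z$ except the last coordinate of $\zeta$. Then $\zeta$ is uniform on a set of $Q$ values and is independent of $Y$.

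When $Y\cap Z=\emptyset$, the summary of $X$ is determined by $\sigma=S(Y\cup\{\zeta\})$. This follows from Definition 4.1, because all the remaining keys have been fixed. The named elements thus form a set $\Lambda(\sigma)$ of size at most $2\kappa$. Put $\Lambda(\sigma)=\emptyset$ for states that cannot occur in this way.

The conditional probability that $Y\cap Z=\emptyset$, that $\zeta\notin F(Y)$ and that $\zeta$ is named is at most
$$\frac1Q\sum_\sigma\ \sum_{x\in\Lambda(\sigma)}\nu_x(\sigma)\,\mathbf 1_{\nu_x(\sigma)\le8\nu(\sigma)}\le\frac{16\kappa}Q.$$
A union bound over $j$ gives $16\kappa N/Q\le16/N$. □

### Proof of Lemma 4.2

A copy may cross the boundaries between subtrees. We therefore first replace it by a property of single subtrees.

For $i\le0$, call a node of the random tree *$i$-good* if some element of $Z$ below it belongs to $F$. For $1\le i\le h$, call a node of height $h$ *$i$-good* if at least one of the following holds.

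(a) It has an $(i-1)$-good child, and one of the next 16 children is $(i-q)$-good.

(b) One of its first 16 children is $(i-q)$-good.

*Copies give good nodes.* We claim that every $(h,i)$-copy contained in $F$ has an element whose ancestor of height $h$ is $i$-good. This is clear for $i\le0$, so let $i\ge1$.

The ranks in an $(h,i)$-copy differ by at most $16b^{h-1}$. This follows by induction from $8b^{h-1}+32b^{h-2}\le16b^{h-1}$. Applying the claim inductively to the two parts of the copy gives elements $x<x'$. Their ancestors of height $h-1$ are $(i-1)$-good and $(i-q)$-good, respectively.

The ranks of $x$ and $x'$ differ by at least $b^{h-1}$ and at most $16b^{h-1}$. Every node of height $h-1$ has exactly $b^{h-1}$ elements below it. So the two ancestors are between 1 and 16 places apart among the nodes of that height. If they have the same parent, it satisfies (a). Otherwise the parent of the second satisfies (b). This proves the claim, and it remains to bound the probability that the root is $m$-good.

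*A recurrence.* Let $\alpha(h,i)$ be the probability that a tree grown from a uniform prefix of height $h$ has an $i$-good root. Fix $h\ge1$, and write $\alpha=\alpha(h-1,i-1)$ and $\alpha'=\alpha(h-1,i-q)$.

For a prefix $y$ of height $h-1$, let $\phi(y)$ and $\phi'(y)$ be the probabilities that a tree grown from $y$ has an $(i-1)$-good root and an $(i-q)$-good root, respectively. Extend both functions to shorter strings by averaging over uniform continuations.

Let $v$ be a uniform prefix of height $h$, and condition on $v$ and its choices $r,z,o$. The subtrees of its children are then independent. The child with digit $d$ has the two properties with probabilities $\phi(vzd)$ and $\phi'(vzd)$. For each fixed $r$, averaging over $v$ and $z$ gives
$$\mathrm E\sum_{d\in[2b]}\phi(vzd)=2b\alpha,\qquad \mathrm E\sum_{d\in[2b]}\phi'(vzd)=2b\alpha'.\tag{6}$$
For $i\le0$ we have $\alpha(0,i)=\mu$. So (6) and a union bound give
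$$\alpha(h,i)\le\mu(2b)^h\qquad(i\le0).\tag{7}$$

Now let $i\ge1$ and put $\vartheta=R/(2b)$. Let $D_1,\dots,D_R$ be independent uniform digits. The sequence $M_j=\phi(vD_1\cdots D_j)$ is a non-negative martingale with mean $\alpha$. Let $J$ be the first index $j\ge1$ with $M_j>\vartheta$, and let $J=\infty$ if there is none. Optional stopping gives
$$\sum_{j=1}^R\mathrm E[M_j\mathbf 1_{J=j}]\le\alpha,\qquad \Pr(J\le R)\le\alpha/\vartheta.\tag{8}$$

We may take $z=D_1\cdots D_{r-1}$, with $r$ independent of $v$ and the digits. If (a) holds, let $d$ be the digit of its $(i-1)$-good child. There are three cases.

1. *$J<r$.* By (8), this has probability at most $\alpha/\vartheta=2b\alpha/R$.

2. *$J\ge r$ and $\phi(vzd)>\vartheta$.* The threshold is first crossed exactly at the depth where the node branches. A union bound over $d$, followed by (8), bounds the probability of this case by
$$\frac1R\sum_{r=1}^R2b\,\mathrm E[M_r\mathbf 1_{J=r}]\le\frac{2b\alpha}R.$$

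3. *$\phi(vzd)\le\vartheta$.* The second child has a different digit $d'$. By independence, the pair is good with conditional probability at most $\vartheta\phi'(vzd')$. Each $d'$ belongs to at most 16 pairs. By (6), this case has probability at most $16\vartheta\cdot2b\alpha'=16R\alpha'$.

For (b), the random offset ensures that the child in any given place has any given digit with probability at most $1/b$. By (6), that child is $(i-q)$-good with probability at most $2\alpha'$. So (b) has probability at most $32\alpha'\le2R\alpha'$.

Adding the four contributions gives
$$\alpha(h,i)\le\frac{4b}R\,\alpha(h-1,i-1)+18R\,\alpha(h-1,i-q).\tag{9}$$

*Solving the recurrence.* We show by induction on $h$ that
$$\alpha(h,i)\le\mu(2b)^h(4/R)^i\qquad\text{for all }i\le h.$$
For $i\le0$, this follows from (7). For $i\ge1$, the induction hypothesis bounds the right side of (9) by $\mu(2b)^h(4/R)^i$ times
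$$\frac12+\frac{9R}{b}\Big(\frac R4\Big)^q=\frac12+\frac9{4^qR}\le1.$$
Hence $\alpha(m,m)\le\mu(2b)^m(4/R)^m=N\mu\,(8/R)^m$. □
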